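# The Fragility of Graph Powering in the Geometric Block Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Some edges of a real network join vertices that are close in an underlying space, and others join vertices that have nothing to do with each other. Geometric block models describe the first kind of edge, and the Stochastic Block Model (SSBM) describes the second. A useful clustering algorithm has to cope with both.

Boix [5] proposed *graph powering* as a single method for the two models: connect all pairs of vertices at distance at most $l$, and read the clusters from the top eigenvectors of the new graph. We prove a limit on this program. Add uniformly random edges to the sparse Gaussian Geometric Block Model, in expected number $O(n)$ and tending to infinity, *however slowly*. Then any fixed number of top eigenvectors become asymptotically orthogonal to the labels. This holds at every power short of those that turn the geometric giant component into a near-clique. A bounded number of added edges does not have this effect.

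### 1.1 The Geometric Block Model with shortcuts

**Definition 1** (Gaussian Geometric Block Model, [5])**.** *Fix $D,t>0$ and let $T=t/\sqrt n$. To sample $G_0\sim\mathsf{GGBM}(n,D,T)$, give each $v\in[n]$ an independent uniform label $X_v\in\{-1,+1\}$ and a point $p_v\sim\mathcal N((X_vD/2,0),I_2)$. Join $u$ and $v$ when $\|p_u-p_v\|_2\le T$.*

Let $f$ be the density of $p_v$. Let $z_c$ be the critical intensity of planar continuum percolation with connection radius 1. We always assume
$$t>t_c:=\sqrt{z_c/\max f},$$
so that $G_0$ has constant expected degree and a component of linear size.

**Definition 2** (Shortcuts)**.** *Let $\alpha=\alpha(n)=O(1)$. The graph $G$ is obtained from $G_0$ by joining each pair of vertices independently with probability $\alpha/n$. The added edges are called shortcuts. We write $m=\alpha n$.*

There are about $m/2$ shortcuts, and they are independent of the labels. This is the simplest hybrid of the two models: the union of a GGBM and an SSBM with $a=b$. It is a special case of the hybrid block model of [2].

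### 1.2 Graph powering

**Definition 3** (Graph power)**.** *The $l$th power of a graph has adjacency matrix $A^{(l)}$, where $A^{(l)}_{uv}=1$ if $u$ and $v$ are at distance at most $l$, and $A^{(l)}_{uv}=0$ otherwise. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\phi_1,\phi_2,\ldots$*

On the SSBM, powering is well understood. Answering a question of Massoulié [8], Boix [5] showed that the closely related distance-$l$ matrix reaches the Kesten-Stigum threshold. Abbe, Boix, Ralli and Sandon [2] extended this to $A^{(l)}$. These methods even tolerate an adversary who alters the edges among a small polynomial number of vertices [12, 3].

On the GGBM, the evidence in [5, 2] is numerical and heuristic. It is conjectured in [2] that powering succeeds when $l$ is a small multiple of the diameter. Simulations there, on a hybrid with $a\ne b$, suggest that powering also withstands a mixture of the two kinds of edges. The opposite perturbation to ours, an SSBM with geometric noise, is studied in [9], and localization of the eigenvectors of unpowered geometric graphs is studied in [11]. We know of no earlier proof that powering fails on the hybrid model.

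### 1.3 Recovery regimes

We allow the spectral method to use any fixed number of eigenvectors.

**Definition 4** (Overlap)**.** *The overlap of the top $j$ eigenvectors with the labels is*
$$\mathrm{ov}_j=\frac1n\sum_{i=1}^j\langle\phi_i,X\rangle^2\in[0,1].$$

Write $d_0$ and $d$ for the graph distances in $G_0$ and $G$.

**Definition 5** (Unsaturated power)**.** *A sequence $l=l(n)\ge1$ is unsaturated if*
$$\liminf_{n\to\infty}\ \mathbb P[d_0(1,2)<\infty\text{ and }d(1,2)>l]>0.$$

In words, a constant fraction of the pairs connected in $G_0$ must remain non-adjacent after powering. This covers every $l$ for which the powered graph has $o(n^2)$ edges in expectation, and it also covers dense powers.

**Theorem 6.** *Fix $D>0$, $t>t_c$ and $j\ge1$. Suppose that $m\to\infty$ with $m=O(n)$, and that $l$ is unsaturated. Then, for the $l$th power of $G$,*
$$\max_\phi\frac{|\langle\phi,X\rangle|}{\sqrt n}\to0\quad\text{in probability},$$
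*where $\phi$ ranges over the unit eigenvectors whose eigenvalue is at least $\lambda_j$ in absolute value. In particular, $\mathrm{ov}_j\to0$ in probability.*

The next theorem shows that the condition $m\to\infty$ cannot be weakened. It also shows that, at least for $t>3t_c$, the shortcuts do not destroy the information in the graph.

**Theorem 7.** *Fix $D>0$, $t>t_c$ and $k\ge0$. For every sufficiently small $\varepsilon>0$ there are $\delta>0$ and $j$ such that the following hold with high probability for $l=\lfloor\varepsilon\sqrt n\rfloor$.*

*(i) The $l$th power of every graph obtained by adding at most $k$ edges to $G_0$ has $\mathrm{ov}_j\ge\delta$.*

*(ii) Suppose $t>3t_c$ and $m=O(n)$. Delete from $G$ every edge that lies in no clique of size four. The $l$th power of the remaining graph has $\mathrm{ov}_j\ge\delta$.*

Theorem 6 is about the correlation between eigenvectors and labels. We make no claim about nonlinear post-processing of the eigenvectors, about saturated powers, or about shortcuts with $a\ne b$.

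### 1.4 Overview of Paper

A neighborhood of depth $l$ in $G$ is a union of some number $Z$ of geometric balls. Each ball falls on a random side of the plane, so the labels in the neighborhood sum to only about $\sqrt Z$ times the size of a ball. A neighborhood of depth $l/2$ contains about $\sqrt Z$ balls, and it is a clique of the powered graph. Where several shortcuts start close together, this clique is unusually large, and its eigenvalue exceeds anything that the labels can produce.

In Section 2, we collect estimates on $G_0$. In Section 3, we compare neighborhoods in $G$ with a branching process, in the spirit of Barbour and Reinert's work on small worlds [4]. In Section 4, we prove the square-root cancellation, including for powers so large that the branching approximation is no longer accurate. In Section 5, we prove Theorem 6, and in Section 6, we prove Theorem 7.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $O_P,o_P$ denote bounds in probability. We write $B(v,r)$ and $N_r(v)$ for the balls of radius $r$ in $G_0$ and $G$. In Sections 2–5 we assume $m\to\infty$ and set
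$$L=\lceil\alpha^{-1/2}\rceil,\qquad l_*=\lceil L\log^2m\rceil.$$
Thus $n\asymp mL^2$ and $l_*=o(\sqrt n)$.

It is convenient to generate the shortcuts as follows. Put an independent $\mathrm{Poisson}(\alpha/2n)$ number of *arrows* on each ordered pair in $[n]^2$, and then ignore directions, multiplicities and loops. This only changes $\alpha$ by a factor $1+O(1/n)$. We use the Mecke formula and the Harris inequality for Poisson processes [7].

## 2 Neighborhoods without Shortcuts

Take a planar Poisson process of intensity $z$, add the origin, and join points at distance at most 1. Let $P_\infty(z)$ be the probability that the component of the origin is infinite.

**Theorem 8** ([10, 13])**.** *For $z>z_c$, the infinite component is unique and has density $zP_\infty(z)$. There is $\mu(z)\ge1$ with the following property for every $\varepsilon>0$. Given that added points $0$ and $x$ both lie in the infinite component, the probability that their graph distance is outside $(1\pm\varepsilon)\mu(z)\|x\|$ decays exponentially in $\|x\|$.*

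Summing over $x$ shows that, when the origin is in the infinite component, its graph ball of radius $r$ has $(\kappa(z)+o_P(1))r^2$ points, where
$$\kappa(z)=\pi zP_\infty(z)/\mu(z)^2 .$$
By monotone coupling, $P_\infty$ is nondecreasing and $\mu$ is nonincreasing. Hence $\kappa$ is strictly increasing on $(z_c,\infty)$. Set $\kappa(z)=0$ for $z\le z_c$, and let $g(p)=\kappa(t^2f(p))$.

Call a vertex *large* if its component in $G_0$ has at least $\log n$ vertices.

**Lemma 9.** *(i) If $r\to\infty$ and $r=o(\sqrt n)$, then*
$$|B(1,r)|/r^2-g(p_1)\mathbf 1(1\text{ is large})\to0\quad\text{in probability}.$$

*(ii) For each Borel set $S$, the fraction of vertices that are large and lie in $S$ converges in probability to $\int_SP_\infty(t^2f)f$.*

*Proof.* The level sets of the analytic function $f$ have measure zero. So for almost every $p$, the number $z=t^2f(p)$ differs from $z_c$ and is a continuity point of the monotone functions $P_\infty$ and $\kappa$.

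Condition on $p_1=p$, fix $\eta>0$, and rescale by $1/T$. Within distance $r+\log n+1$ of $p$, the sample can be coupled with high probability to lie between Poisson processes of intensities $z-\eta$ and $z+\eta$.

If the origin percolates in the smaller process, then vertex 1 is large, and $|B(1,r)|/r^2$ lies between $\kappa(z-\eta)-o_P(1)$ and $\kappa(z+\eta)+o_P(1)$. If it does not percolate in the larger process, then the component of vertex 1 has size $O_P(1)$. The remaining case has probability $P_\infty(z+\eta)-P_\infty(z-\eta)$.

Letting $\eta\to0$ proves (i) and gives the mean in (ii). The same coupling at two distinct locations uses disjoint discs, so the variance in (ii) tends to zero. □

We will use two consequences:
$$\mathbb E|B(1,r)|\ge cr^2\quad\text{for all }r\le l_*,\tag{1}$$
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P[1\text{ is large},\ |B(1,KL)|\le ML^2]=0\quad\text{for each }M.\tag{2}$$
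Indeed, if either failed, it would fail along a sequence of radii $r\le l_*$ tending to infinity. This contradicts Lemma 9, because $g>0$ almost everywhere on the set where $P_\infty(t^2f)>0$.

Since $f$ is bounded, the Chernoff bound and a union bound over integer radii show that
$$\sup_{r\ge1}\ r^{-2}\,\#\{x:\|p_x-p_1\|\le rT\}\quad\text{has bounded moments of every order.}\tag{3}$$
Define
$$\zeta_y=\max_{0\le r\le l_*}\frac{|B(y,r)|}{(r+1)^2},\qquad\psi_y(\theta)=\alpha\sum_{x\in B(y,l_*)}e^{-\theta(d_0(x,y)+1)},\qquad\bar\psi=\frac1n\sum_y\psi_y.$$
Then $\zeta_y\ge1$ has bounded moments by (3), and
$$\psi_y(\theta)\le\alpha\zeta_y\int_0^\infty\theta e^{-\theta s}s^2\,ds=2\alpha\zeta_y/\theta^2.\tag{4}$$

The number $\theta$ in the next lemma will be the growth rate of neighborhoods in $G$.

**Lemma 10.** *There is a deterministic $\theta\asymp1/L$ such that, with probability $1-O(m^{-10})$,*
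$$|\bar\psi(\theta)-1|\le m^{-1/4},\qquad\frac1n\sum_y\zeta_y^4\le C,\qquad\max_y|B(y,2l_*)|\le Cl_*^2.$$

We call $G_0$ *regular* when these three bounds hold.

*Proof.* The last bound fails with probability at most $ne^{-cl_*^2}=O(m^{-10})$.

The sums $\sum_y\psi_y$ and $\sum_y\zeta_y^4$ increase when points are added, and $n$ is a median of $\mathrm{Poisson}(n)$. So each of their tail probabilities is at most twice its value in the model with $\mathrm{Poisson}(n)$ points. We work in that model, and choose $\theta$ so that $\mathbb E\sum_y\psi_y(\theta)=n$.

By (1), this expectation is at least $\frac12n\alpha cr^2e^{-\theta(r+1)}$ for $r\le l_*$. It therefore exceeds $n$ when $r$ is a large constant times $L$ and $\theta=1/(r+1)$. Together with (4), this shows that $\theta$ exists and that $\theta\asymp1/L$.

Let $F=\sum_yF_y$, where $F_y$ is either $\psi_y(\theta)$ or $\zeta_y^4$. Each $F_y$ has bounded moments and depends only on the points within $l_*T$ of $p_y$. Tile the plane by squares of side $2l_*T$, and let $F_S$ be the contribution of the square $S$. The squares split into four classes, within each of which the $F_S$ are independent.

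If $S$ contains $n_S$ points, then $F_S^q\le n_S^{q-1}\sum_{p_y\in S}F_y^q$. Hence $\sum_S\mathbb EF_S^q\le C_qnl_*^{2(q-1)}$ for $q\ge2$, and Rosenthal's inequality gives
$$\mathbb E|F-\mathbb EF|^q\le C_q(nl_*^2)^{q/2}.$$
Since $l_*^2/n=O(m^{-1}\log^4m)$, taking $q=50$ gives $\mathbb P[|F-\mathbb EF|>nm^{-1/4}]=O(m^{-10})$. □

## 3 Neighborhoods with Shortcuts: The Seed Process

**Definition 11** (Seed process)**.** *Fix $G_0$. A seed $(y,b)$ consists of a vertex $y$ and a birth time $b$. It visits the vertex $x$ at time $b+d_0(y,x)$. Each visit at time $s$ produces $\mathrm{Poisson}(\alpha)$ children, born at time $s+1$ at independent uniform vertices. The process starts from one or more roots, born at time 0. Its weight at time $s$ is*
$$W_s=\sum_{\text{seeds }(y,b):\ b\le s}\zeta_y\,e^{\theta(s-b)/2}.$$

Informally, a seed is the far end of a shortcut, from which a new geometric ball grows.

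Breadth-first search in $G$ embeds in this process. Let $N_s$ be the ball of radius $s$ around the roots. Put an independent $\mathrm{Poisson}(\alpha/n)$ number of *dummy* arrows on each ordered pair. For each $x\in N_s\setminus N_{s-1}$, create at time $s+1$:

- a seed at $y\notin N_s$ for each arrow between $x$ and $y$, in either direction;
- a seed at $y\in N_s$ for each dummy arrow from $x$ to $y$.

Call these seeds and the roots *real*. Each such $x$ creates $\mathrm{Poisson}(\alpha)$ seeds at uniform locations, and
$$N_s=\bigcup_{\text{real }(y,b):\ b\le s}B(y,s-b).$$
Attribute the seeds created by $x$ to a real seed that visits $x$ first, and use fresh randomness for all other visits. This produces the seed process. In particular,
$$|N_s|\le C\min(L,s+1)^2\,W_s\quad\text{for }s\le l_*.\tag{5}$$

Suppose that the roots are independent and uniform, and list the real seeds by birth time, breaking ties at random. Their locations are then independent uniform vertices, independent of the points $p_v$. This remains true if we end the list at a stopping time and pad it with fresh uniform vertices.

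### 3.1 Proof: Upper bounds on growth

**Lemma 12.** *Condition on a regular $G_0$, and let $s\le l_*$.*

*(i) For a uniform root, $\|W_s\|_4\le Ce^{\theta s}$. For a fixed root $y$, $\mathbb EW_s\le C\zeta_ye^{\theta s}$.*

*(ii) For every vertex $v$ and integer $K\ge1$,*
$$\mathbb E\big[|N_s(v)|\ \big|\ \text{no arrow touches }B(v,KL)\big]\le|B(v,s)|+C\zeta_ve^{-cK}L^2e^{\theta s}.$$

*Proof.* For a small constant $\delta_0$, the terms with $d_0+1\le\delta_0L$ contribute at most $C\delta_0^2\le1/4$ to $\bar\psi$, at any positive argument. The other terms have $\theta(d_0+1)\ge c$. So $\bar\psi(\hat\theta)=1$ for some $\hat\theta=\theta(1+O(m^{-1/4}))$. Since $e^{\hat\theta s}=(1+o(1))e^{\theta s}$ uniformly in $s\le l_*+1$, we may assume that $\bar\psi(\theta)=1$ in this proof and the next.

Define a random step $\tau$ by
$$\mathbb P[\tau=r+1]=\frac\alpha n\,\#\{(x,y):d_0(x,y)=r\}\,e^{-\theta(r+1)},\qquad0\le r\le l_*.$$
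By the choice of $\delta_0$ and by (4),
$$\mathbb P[\tau>\delta_0L]\ge\tfrac34,\qquad\mathbb P[\tau>x]\le e^{-\theta x/2}\bar\psi(\theta/2)\le Ce^{-\theta x/2}.\tag{6}$$
Let $u_b$ be the probability that a random walk from 0 with steps $\tau$ visits $b$. By (6), the sum of $u_b$ over any interval of length $L$ is at most $C$.

From a uniform root, the expected number of seeds born at time $b$ is $u_be^{\theta b}$, and each has a uniform location. Hence
$$\mathbb EW_s\le C\sum_{b\le s}u_be^{\theta b}e^{\theta(s-b)/2}\le Ce^{\theta s}.$$

Let $M_q=\max_{s\le l_*}\mathbb E(e^{-\theta s}W_s)^q$, which is finite. Given the root $y$, the variable $e^{-\theta s}W_s$ equals $\zeta_ye^{-\theta s/2}$ plus a compound Poisson sum over the children of the root. The $i$th cumulant of this sum is at most $\psi_y(i\theta)M_i\le C\zeta_yM_i$. The case $i=1$ gives the bound for a fixed root.

The $q$th moment is the $q$th cumulant plus a polynomial in the lower cumulants. Averaging over $y$, we get successively for $q=2,3,4$ that
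$$M_q\le\bar\psi(q\theta)M_q+C.$$
Since $\bar\psi(q\theta)=\mathbb Ee^{-(q-1)\theta\tau}\le1-c$ by (6), this proves (i).

For (ii), the conditioning lets us discard the children produced by the root's visits up to time $KL$. By (i), the balls of the remaining children and their descendants have expected total size at most
$$CL^2e^{\theta s}\,\alpha\sum_{x:\,KL<d_0(v,x)\le l_*}e^{-\theta(d_0(v,x)+1)}\le CL^2e^{\theta s}e^{-\theta KL/2}\psi_v(\theta/2).$$
Now apply (4). □

### 3.2 Proof: Lower bounds on growth

**Lemma 13.** *There is $R=O(L)$ with the following property. Fix $k$, let $y_1,\ldots,y_k$ be independent uniform vertices, and let $r\ge0$ satisfy $e^{\theta r}\le m^{2/3}$. One can construct disjoint sets $U_a\subseteq N_{r+R}(y_a)$, without inspecting the arrows between any two vertices of $\bigcup_aU_a$, such that:*

*(i) $\mathbb P[\sum_a|U_a|<ckL^2e^{\theta r}]\le C/k+o(1)$.*

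*(ii) If $r/L\to\infty$, then for each $\eta>0$ there is $\delta>0$ such that*
$$\mathbb P[y_a\text{ is large},\ |U_a|<\delta L^2e^{\theta r}]\le\eta+o(1).$$

*The constants $c,C,\delta$ do not depend on $k$.*

*Proof.* We may assume that $G_0$ is regular. Run the seed process from $y_1,\ldots,y_k$. Let $\Xi_a$ count the visits at times in $[r,r+R]$ that are made by seeds of the $a$th family born by time $r$.

The expected number of children of these visits is $\alpha\mathbb E\Xi_a$. This is at least $e^{\theta r}$ times the probability that the walk with steps $\tau$ first exceeds $r$ at a point of $[r+1,r+R+1]$. By (6), the complementary probability is
$$\sum_{b\le r}u_b\,\mathbb P[\tau>r+R+1-b]\le Ce^{-\theta R/2},$$
which is at most $1/2$ when $R$ is a large multiple of $L$. Also $\Xi_a\le CL^2W_r$, where $W_r$ is the weight of the $a$th family. Thus the $\Xi_a$ are independent given $G_0$, and
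$$\mathbb E\Xi_a\ge cL^2e^{\theta r},\qquad\|\Xi_a\|_2\le CL^2e^{\theta r}.\tag{7}$$

Chebyshev's inequality gives (i) with $\Xi_a$ in place of $|U_a|$. For (ii), fix $M$. By (2), if $K$ is large enough, then outside an event of probability $\eta/2+o(1)$ a large root has at least $M$ children born by time $KL+1$. By (7) and the Paley-Zygmund inequality, each child independently contributes at least $cL^2e^{\theta(r-KL-1)}$ to $\Xi_a$ with probability at least $c$. Taking $M$ large gives (ii) with $\Xi_a$ in place of $|U_a|$.

It remains to realize most of these visits inside $G$. List all seeds by birth time. Call a seed *crowded* if it is within $G_0$-distance $2l_*$ of an earlier seed, and delete every crowded seed together with its descendants.

Up to time $l_*$, the surviving seeds visit each vertex at most once. When one of them visits $x$, we use the arrows between $x$ and the vertices not yet processed to generate the children located at those vertices. A child located at a processed vertex is crowded, so it can be generated with fresh randomness. In this coupling every surviving child corresponds to a shortcut of $G$.

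Process only the visits before time $r$. Let $U_a$ be the set of vertices at the surviving visits counted by $\Xi_a$. These sets are disjoint and unprocessed, and $U_a\subseteq N_{r+R}(y_a)$.

With high probability, at most $m^{3/4}$ seeds are born by time $r$. Each of the first $m^{3/4}$ seeds is crowded with conditional probability at most $Cm^{3/4}l_*^2/n\le m^{-1/5}$. By Cauchy-Schwarz, its location $y$ satisfies $\mathbb E[\zeta_y\mathbf 1(\text{crowded})]\le Cm^{-1/10}$, given the earlier seeds. By Lemma 12(i), the weight deleted because of these seeds has expectation at most
$$Cm^{-1/10}\sum_{b\le r}ku_be^{\theta b}e^{\theta(r-b)}\le Ckm^{-1/10}(\log m)e^{\theta r}.$$
Hence $\Xi_a-|U_a|=o_P(L^2e^{\theta r})$, and the lemma follows. □

**Lemma 14.** *Let $v,y_1,y_2,\ldots$ be independent uniform vertices.*

*(i) If $e^{\theta l}/m\to\infty$, then $\mathbb P[v\text{ and }y_1\text{ are large},\ d(v,y_1)>l]\to0$.*

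*(ii) If $e^{\theta l}\ge cm$, then*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\ \mathbb P[v\text{ is large},\ d(v,\{y_1,\ldots,y_k\})>l]=0.$$

*Proof.* By decreasing $l$, we may assume that $e^{\theta l}\le m\log m$. Apply Lemma 13 to $v,y_1,\ldots,y_k$ with $r=\lfloor(l-1)/2\rfloor-R$, taking $k=1$ in (i). Let $U$ be the set built for $v$, and let $U'$ be the union of the other sets.

A shortcut between $U$ and $U'$ gives a path of length at most $l$. Given the construction, there is no such shortcut with probability $\exp(-\alpha|U||U'|/n)$. Note that $\alpha L^4e^{2\theta r}/n\asymp e^{\theta l}/m$.

In (i), when both roots are large, the exponent is at least $c\delta^2e^{\theta l}/m\to\infty$ outside an event of probability $2\eta+o(1)$. In (ii), when $v$ is large, it is at least $c\delta k$ outside an event of probability $\eta+C/k+o(1)$; here we apply the bound of Lemma 13(i) to the $k$ families that form $U'$. Since $\eta$ is arbitrary, both claims follow. □

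Two given vertices lie in the same component of $G_0$ without being large with probability $O(\log n/n)$. So Lemma 14(i) shows that
$$\text{every unsaturated }l\text{ satisfies }e^{\theta l}=O(m).\tag{8}$$

## 4 Bounding the Signal: Reflections

When $e^{\theta l}\asymp m$, a neighborhood contains a constant fraction of the vertices, and its geometric balls overlap heavily. We obtain the cancellation from an exact symmetry instead of an approximation. The idea of reflecting whole clusters of a configuration superposed with its mirror image is borrowed from the Monte Carlo algorithm of Dress and Krauth [6]. The resulting bound of a correlation by a connection probability is in the spirit of [1].

**Lemma 15.** *If $e^{\theta l}=O(m)$, then $\mathbb E\|A^{(l)}X\|_2^2\le CnL^4e^{\theta l}$.*

*Proof.* Write $A=A^{(l)}$, and let $u,v,v'$ be independent uniform vertices. Since $n\asymp mL^2$, it suffices to prove
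$$\mathbb E[X_vX_{v'}A_{uv}A_{uv'}]\le Ce^{\theta l}/m^2.\tag{9}$$

*Exploration.* Search from $u$, and let
$$Y_s=\sum_{\text{real }(y,b):\ b\le s}e^{\theta(s-b)/2}\le W_s.$$
This is increasing in $s$. Let $\sigma$ be the largest $s\le l$ with $Y_s\le\varepsilon_0m$, where $\varepsilon_0$ is a small constant. Finding $\sigma$ only requires inspecting arrows that touch $N_\sigma(u)$.

Form $G'$ from $G$ by replacing the arrows that touch $N_\sigma(u)$ with those of an independent copy. Given the points and the first search, $G'$ has a fresh set of shortcuts. Search $G'$ from $\{v,v'\}$ to depth $l-\sigma$, using new dummy arrows, and define $Y'_s$ in the same way as $Y_s$. Let $V$ be the union of $N_\sigma(u)$ and the vertices reached by the second search.

If $A_{uv}=1$, then some path of length at most $l$ from $u$ to $v$ lies inside $V$. Indeed, a shortest path from $v$ to $N_\sigma(u)$ has length at most $l-\sigma$, and all of its edges except the last belong to $G'$. The same holds for $v'$.

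*Reflection.* The *folded* position of $p=(x,y)$ is $\tilde p=(|x|,y)$. Folding does not increase distances. Say that two vertices are *linked* if at least one of them is in $V$ and their folded positions are within $T$ of each other. Let $\mathcal C$ be the component of $v$ in the graph of links.

Reflect the points of $\mathcal C$ in the vertical axis and negate their labels, leaving all arrows unchanged. This preserves every adjacency and non-adjacency of $G_0$ that involves a vertex of $V$. Indeed, two linked vertices are either both reflected or both fixed, and two vertices at folded distance more than $T$ are never adjacent.

Therefore the operation preserves $\sigma$, $V$ and $\mathcal C$, so it is an involution. It also preserves $A_{uv}$ and $A_{uv'}$, since these are witnessed inside $V$. It preserves the probability measure, because reflecting any fixed set of vertices does so, and each event $\{\mathcal C=S\}$ is invariant. If $v'\notin\mathcal C$, it changes the sign of $X_vX_{v'}$. Hence the left side of (9) is at most $\mathbb P[\mathcal L]$, where
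$$\mathcal L=\{A_{uv}=A_{uv'}=1,\ v'\in\mathcal C\}.$$

*Covering by discs.* From now on, discs are centered at folded positions, and their radii are measured in units of $LT$. The following claim is proved after the lemma.

**Claim 16.** *There is $\varepsilon_1>0$ such that the following holds. Let $w_0,w_1,\ldots$ be finitely many independent uniform vertices, independent of the points. Draw a disc of deterministic radius $\rho_i\ge1$ around $w_i$, and suppose that $\sum_{i\ge1}\rho_i^{20}\le\varepsilon_1m$. In the union of the discs, take the component containing disc $0$. Let $M$ be the number of vertices whose folded position is within $\rho_0$ of this component. Then $\|M\|_4\le CL^2\rho_0^3$.*

List the real seeds of the first search as $(y_1,b_1),(y_2,b_2),\ldots$, and pad the list with fresh uniform vertices. Suppose that $Y_\sigma\le K$. Then every seed born by time $\sigma$ satisfies $ie^{\theta(\sigma-b_i)/2}\le K$. So $i\le K$, and
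$$\sigma-b_i+1\le L\rho_i(K),\qquad\text{where }\rho_i(K):=C(1+\log(K/i))\ge1.$$
Every link that touches $N_\sigma(u)$ therefore has both ends in one of the discs of radius $\rho_i(K)$ around $y_i$, $i\le K$. Moreover, $\sum_{i\le K}\rho_i(K)^{20}\le CK$. The same statements hold for the second search. Choose $\varepsilon_0$ so that two such families of discs with $K=\varepsilon_0m$ together satisfy the hypothesis of Claim 16.

Lemmas 10 and 12 give
$$\mathbb P[Y_s>x]\le C(e^{\theta s}/x)^q+O(m^{-10})\quad\text{for }q\in\{2,4\},\tag{10}$$
and the same bound holds for $Y'_s$.

*The case $\sigma=l$.* On $\mathcal L$ we have $V=N_l(u)$. For $h\ge0$, let $K_h=\min(2^he^{\theta l},\varepsilon_0m)$. Let $\mathcal E_h$ be the event that $h$ is the least index with $Y_l\le K_h$. Only $O(\log m)$ indices occur, and $\mathbb P[\mathcal E_h]\le C16^{-h}+O(m^{-10})$.

On $\mathcal L\cap\mathcal E_h$, the vertices $v$ and $v'$ lie in one component of the family of discs with parameter $K_h$. Let $M_i$ be the number of vertices in the component of the $i$th disc. Since $v,v'$ are independent of the points and the first search, Cauchy-Schwarz and Claim 16 give
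$$\mathbb P[\mathcal L\cap\mathcal E_h]\le\frac1{n^2}\sum_{i\le K_h}\|M_i\|_4^2\ \mathbb P[\mathcal E_h]^{1/2}\le\frac{CK_h}{m^2}\big(4^{-h}+m^{-5}\big).$$
The sum over $h$ is $O(e^{\theta l}/m^2)$.

*The case $\sigma<l$.* If $Y'_{l-\sigma}>\varepsilon_0m$, then $Y_{\lceil l/2\rceil}$ or $Y'_{\lceil l/2\rceil}$ exceeds $\varepsilon_0m$. By (10) with $q=4$, this has probability $O(m^{-2})$. So we may assume that $Y'_{l-\sigma}\le\varepsilon_0m$.

Let $\mathcal F_k$ be the event that $\sigma<l$ and $\lceil(l-\sigma+1)/L\rceil=k$. Only values $k=O(\log m)$ occur. On $\mathcal F_k$ we have $Y_{\sigma+1}>\varepsilon_0m$, so (10) with $q=2$ gives
$$\mathbb P[\mathcal F_k]^{1/2}\le Ce^{-ck}e^{\theta l}/m+O(m^{-5}).$$

Cover both searches by discs with parameter $\varepsilon_0m$, except that the discs around $v$ and $v'$ get radius $k$. On $\mathcal L\cap\mathcal F_k$, the vertex $v'$ is within $k$ of the component of the disc of $v$, computed without the disc of $v'$. The vertex $v'$ is independent of the other centers, of the points, and of $\mathcal F_k$. By Claim 16 and Cauchy-Schwarz, this case contributes at most
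$$\sum_k\frac{CL^2k^3}{n}\,\mathbb P[\mathcal F_k]^{1/2}\le\frac{Ce^{\theta l}}{m^2}.$$
This proves (9). □

*Proof (of Claim 16).* Let $\mathcal R$ be the greatest distance from the center of disc 0 to a point of its component. Choose a shortest chain $0=i_0,i_1,\ldots,i_h$ of successively intersecting discs that reaches such a point. Then
$$\mathcal R\le\sum_{a=0}^h2\rho_{i_a}\le\prod_{a=0}^h2\rho_{i_a}.$$

In a shortest chain, only consecutive discs can have the same center. Distinct vertices have independent folded positions with bounded density. Revealing the centers one at a time, we see that a given sequence of indices forms such a chain with probability at most
$$\prod_{a=1}^h\Big(\frac1n+C(LT)^2(\rho_{i_{a-1}}+\rho_{i_a})^2\Big)\le\prod_{a=1}^h\frac Cm\rho_{i_{a-1}}^2\rho_{i_a}^2.$$
Summing over chains gives, for small enough $\varepsilon_1$,
$$\mathbb E\mathcal R^{16}\le C\rho_0^{18}\sum_{h\ge0}\Big(\frac Cm\sum_{i\ge1}\rho_i^{20}\Big)^h\le C\rho_0^{18}.$$

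Finally, $M\le\zeta'(2L\mathcal R)^2$, where $\zeta'$ is the supremum in (3) taken at $w_0$ for folded positions. It also has bounded moments, so
$$\|M\|_4\le CL^2\|\zeta'\|_8\|\mathcal R\|_{16}^2\le CL^2\rho_0^3.\qquad\square$$

## 5 Failure of Graph Powering

We now prove Theorem 6. Write $A=A^{(l)}$. If $\phi$ is a unit eigenvector with $|\lambda|\ge\lambda_j>0$, then
$$|\langle\phi,X\rangle|\le\|AX\|_2/\lambda_j.\tag{11}$$

It suffices to prove the theorem along a further subsequence of any given subsequence. So we may assume that each of $l$, $L$, $l/L$ and $e^{\theta l}/m$ converges in $[0,\infty]$. By (8), the last limit is finite. The four subsections below therefore cover all cases. We work throughout on the event that $G_0$ is regular.

### 5.1 Proof: Bounded powers

Suppose that $l$ is bounded. By (5) and Lemma 12,
$$\|AX\|_2^2\le\sum_v|N_l(v)|^2=O_P(n).$$

Fix $k$. By the coupling in Lemma 9, with high probability a positive fraction of the vertices have at least $k$ points within distance $T/2$. These points form a clique. Choose $j$ such vertices at random. Since the mean of $|N_{l+2}(v)|$ is bounded, the chosen vertices are pairwise at distance more than $l+2$ with high probability.

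Their cliques give a block-diagonal principal submatrix of $A$, so $\lambda_j\ge k$. As $k$ is arbitrary, (11) proves the theorem in this case.

### 5.2 Proof: Powers too small to reach a shortcut

Suppose that $l\to\infty$ and $l=o(L)$. We will prove the stronger statement $\|\phi\|_1=o_P(\sqrt n)$.

An arrow touches $B(v,l)$ with probability $O(\alpha l^2)=o(1)$. By (5) and Lemma 12, $|N_l(v)|/l^2$ has bounded fourth moment. So Lemma 9 gives
$$|N_l(v)|/l^2=g(p_v)\mathbf 1(v\text{ is large})+e_v,\qquad\|e\|_2=o_P(\sqrt n).\tag{12}$$
Let $g^*=\sup\{\kappa(z):z<t^2\max f\}$. Since $\kappa$ is strictly increasing above $z_c$, we have $g(p_v)<g^*$ almost surely.

Fix $\eta\in(0,g^*)$. Near a maximum of $f$, choose disjoint closed squares $S_1,\ldots,S_j$ on which $g\ge g^*-\eta$. Let $U_i$ consist of the large vertices $v$ in $S_i$ such that no arrow touches $B(v,l)$. Then $|U_i|\ge cn$ with high probability. Since $lT\to0$, the matrix $A$ has no nonzero entries between different sets $U_i$.

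Suppose $v\in U_i$ and $x\in N_l(v)\setminus U_i$. Then $x$ is large, so either an arrow touches $B(x,l)$ or $p_x$ is within $lT$ of the boundary of $S_i$. There are $o_P(n)$ such vertices $x$, and by Cauchy-Schwarz they account for $o_P(nl^2)$ entries of $A$. Hence
$$\mathbf 1_{U_i}^\top A\mathbf 1_{U_i}\ge(g^*-\eta-o_P(1))\,l^2|U_i|.$$
As $\eta$ is arbitrary, $\lambda_j\ge(g^*-o_P(1))l^2$.

The eigenvalue equation gives $\lambda_j\|\phi\|_1\le\sum_v|N_l(v)||\phi_v|$. Combining this with (12), we obtain
$$\sum_v(g^*-g(p_v))|\phi_v|=o_P(\sqrt n),$$
uniformly in $\phi$. For each fixed $\eta>0$, it follows that
$$\|\phi\|_1\le o_P(\sqrt n)+\sqrt{\#\{v:g(p_v)>g^*-\eta\}}.$$
Letting $\eta\to0$ finishes this case.

### 5.3 Proof: Sparse powers

The last two cases use a common construction. Suppose that $l\to\infty$ and $l\ge cL$, and let $r_0=\min(L,\lfloor l/8\rfloor)$. By Lemma 9 and regularity, there are constants $c_0,C_0$ such that
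$$\mathcal Z=\{v\text{ large}:\ \zeta_v\le C_0,\ |B(v,r_0)|\ge c_0L^2\}$$
has at least $c_0n$ elements with high probability. We work on this event.

For $v\in\mathcal Z$, let $\nu_v$ be the number of arrows with tail in $B(v,r_0)$. Given $G_0$, it is Poisson with mean of order 1. Define
$$\omega_k(v)=\frac{\nu_v(\nu_v-1)\cdots(\nu_v-k+1)}{\mathbb E[\nu_v\mid G_0]^k}.$$
By the Mecke formula, weighting the law of the arrows by $\omega_k(v)$ is the same as adding $k$ independent arrows, with tails uniform in $B(v,r_0)$ and heads uniform in $[n]$. We call this *planting a hub* at $v$.

Now suppose that $e^{\theta l}=o(m)$. Set $\Lambda=L^2e^{\theta l/2}$. By (11) and Lemma 15, it suffices to prove that $\lambda_j/\Lambda\to\infty$ in probability.

*Planting hubs is undetectable.* Fix $k$. Let $\mathcal Z'\subseteq\mathcal Z$ be a maximal set with pairwise $G_0$-distances greater than $2r_0$. Since $\zeta_v\le C_0$ on $\mathcal Z$, we have $|\mathcal Z'|\ge cm$.

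Planting a hub at a uniform vertex of $\mathcal Z'$ has likelihood ratio $|\mathcal Z'|^{-1}\sum_{v\in\mathcal Z'}\omega_k(v)$. This is an average of independent variables with mean 1 and bounded variance. Since $m\to\infty$, it tends to 1 in $L^1$. So the graph $G^+$ obtained from $G$ by planting $j$ independent hubs is within total variation distance $o(1)$ of $G$, and it suffices to bound $\lambda_j$ for $G^+$.

*Each hub creates a large clique.* In what follows, $d$ and $N_r$ refer to the unplanted graph. Let $r=\lfloor l/2\rfloor-r_0-1$. Let $Q_i$ be the union of $N_r(y)$ over the $k$ heads $y$ of the $i$th hub. In $G^+$, all of $Q_i$ is within distance $l/2$ of the hub's center, so $Q_i$ is a clique of the powered graph.

With probability at least $1-C/k-o(1)$,
$$|Q_i|\ge ck\Lambda,\tag{13}$$
where $c,C$ do not depend on $k$. If $l/L\to\infty$, this is Lemma 13(i) applied with $r-R$. If $l=O(L)$, it holds because at least $ck$ of the heads fall in $\mathcal Z$, and their balls of radius $r_0\le r$ are disjoint with high probability.

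*The cliques barely interact.* Let $P_i$ be the set of endpoints of the arrows of hub $i$. Each endpoint takes any given value with probability at most $C/n$. Given $G_0$, different hubs are independent of each other and of the original shortcuts. So (5) and Lemma 12 give the following bounds for $i\ne i'$:
$$\mathbb P[d(P_i,P_{i'})\le l]\le\frac{Ck^2}{n^2}\,\mathbb E\sum_v|N_l(v)|=O(e^{\theta l}/m)=o(1),$$
$$\mathbb E\,\#\{v\in Q_i:d(v,P_{i'})\le l\}\le\frac{Ck^2}{n^2}\,\mathbb E\sum_v|N_r(v)||N_l(v)|=o(\Lambda),$$
$$\mathbb E\,\#\{(v,v')\in Q_i\times Q_{i'}:d(v,v')\le l\}\le\frac{k^2}{n^2}\,\mathbb E\sum_v|N_r(v)|^2|N_l(v)|=o(\Lambda^2).$$
The last line uses $2|N_r(v)||N_r(v')|\le|N_r(v)|^2+|N_r(v')|^2$.

Remove from each $Q_i$ the $o_P(\Lambda)$ vertices that are within distance $l$ of another set $P_{i'}$. The sets $Q_i$ are now disjoint.

Consider a path of length at most $l$ in $G^+$ from $Q_i$ to $Q_{i'}$. If it uses planted arrows, then the first belongs to hub $i$ and the last to hub $i'$. It must then contain a path in $G$ between the endpoint sets of two different hubs, and with high probability no such path exists. Otherwise its endpoints are counted in the third bound. So the power of $G^+$ has $o_P(\Lambda^2)$ edges between $Q_i$ and $Q_{i'}$.

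On the orthonormal vectors $\mathbf 1_{Q_i}/\sqrt{|Q_i|}$, the quadratic form of the powered graph has diagonal entries $|Q_i|$. When (13) holds, its off-diagonal entries are $o_P(\Lambda)$. Therefore $\lambda_j\ge ck\Lambda/2$ with probability at least $1-Cj/k-o(1)$. Letting $k\to\infty$ finishes this case.

### 5.4 Proof: Dense powers

Finally, suppose that $e^{\theta l}\asymp m$. Lemma 15 gives $\|AX\|_2=O_P(n^{3/2}/\sqrt m)$. So it suffices to show that, for each $\eta>0$, there is $c>0$ such that $\lambda_j\ge cn$ with probability at least $1-\eta-o(1)$.

The cliques of the previous case now interact strongly. Instead, we find a triangular pattern of adjacencies between vertices whose neighborhoods start growing slowly and vertices whose neighborhoods start growing quickly.

Call $v\in\mathcal Z$ *$K$-quiet* if no arrow touches $B(v,KL)$, and set
$$\chi_K(v)=\frac{\mathbf 1(v\text{ is }K\text{-quiet})}{\mathbb P[v\text{ is }K\text{-quiet}\mid G_0]}\le C_K.$$
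Extend $\chi_K$ and $\omega_k$ by zero outside $\mathcal Z$. For fixed $K$ and $k$, both vectors have squared norm $O_P(n)$.

For all but $o(n^2)$ pairs $v,v'\in\mathcal Z$, the balls in these definitions are disjoint. For such a pair, given $G_0$, the variables $\omega_k(v)$ and $\omega_k(v')$ are independent, and
$$\mathbb E[\chi_K(v)\chi_{K'}(v')]=\exp\big(\alpha|B(v,KL)||B(v',K'L)|/n\big)=1+o(1).\tag{14}$$
Hence the entries of $\chi_K$, and those of $\omega_k$, sum to $(1+o_P(1))|\mathcal Z|$.

Write $\mathcal Q(x,y)=x^\top Ay/|\mathcal Z|^2$. Lemma 12(ii) gives
$$\mathbb E\mathcal Q(\chi_K,\mathbf 1)\le Ce^{-cK}+o(1).\tag{15}$$
We need three further estimates.

1. *Slow vertices are rarely adjacent.* Condition on $v$ being $K$-quiet. Then $A_{vv'}$ is increasing in the remaining arrows and $\chi_{K'}(v')$ is decreasing. The Harris inequality, (14) and (15) give
$$\mathbb E\mathcal Q(\chi_K,\chi_{K'})\le Ce^{-cK}+o(1).$$

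2. *Very slow vertices miss moderately fast ones.* For every $M$,
$$\mathcal Q(\chi_K,\omega_k)\le M\mathcal Q(\chi_K,\mathbf 1)+\frac{1+o_P(1)}{|\mathcal Z|}\sum_v\frac{\omega_k(v)^2}{M}.$$
Choose $M$ large given $k$, and then $K$ large. By (15), $\mathcal Q(\chi_K,\omega_k)$ is then arbitrarily small with probability arbitrarily close to 1, for all large $n$.

3. *Very fast vertices reach moderately slow ones.* We have
$$|1-\mathcal Q(\chi_K,\omega_k)|\le o_P(1)+\frac{C_K}{|\mathcal Z|^2}\sum_{v,v'\in\mathcal Z}\omega_k(v')(1-A_{vv'}).$$
Weighting by $\omega_k(v')$ plants a hub at $v'$. So the last term has expectation at most
$$C'_K\,\mathbb P[v\text{ is large},\ d(v,\{y_1,\ldots,y_k\})>l-r_0-1],$$
where $v,y_1,\ldots,y_k$ are independent and uniform. By Lemma 14(ii), this is arbitrarily small if $k$ is large enough given $K$.

Choose constants $K_1,k_1,K_2,k_2,\ldots,K_j,k_j$ in this order, each sufficiently large given the earlier ones. Consider the matrix of $\mathcal Q$ on the vectors $\chi_{K_1},\ldots,\chi_{K_j},\omega_{k_1},\ldots,\omega_{k_j}$. With probability at least $1-\eta/2-o(1)$, it is entrywise as close as we wish to
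$$\begin{pmatrix}0&U\\U^\top&E\end{pmatrix},\qquad U_{ih}=\mathbf 1(h\ge i),$$
where $E$ has entries in $[0,2]$.

The matrix $U$ is invertible. On the $j$-dimensional subspace of pairs $(x,y)$ with $U^\top x=2jy$, the displayed form equals
$$4j\|y\|^2+y^\top Ey\ge2j\|y\|^2.$$
So, for a tolerance that depends only on $j$, the vector $w=\sum_ix_i\chi_{K_i}+\sum_hy_h\omega_{k_h}$ satisfies
$$w^\top Aw\ge c_jn^2(\|x\|^2+\|y\|^2)$$
throughout this subspace. In particular, these vectors $w$ form a space of dimension $j$. They also satisfy $\|w\|_2^2\le O_P(n)(\|x\|^2+\|y\|^2)$.

By the Courant-Fischer theorem, $\lambda_j\ge cn$ with probability at least $1-\eta-o(1)$. This completes the proof of Theorem 6. □

The proof used only that $X_v$ is bounded and changes sign when vertex $v$ is reflected. So the same eigenvectors are also asymptotically orthogonal to the partition of the points by the vertical axis, which is the best clustering available when the positions are known.

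## 6 Recovering the Signal: Few Shortcuts, or Cleaning

*Proof (of Theorem 7).* In (i), let $G_1=G_0$ and $T_1=T$. In (ii), let $G_1$ be the cleaned graph and $T_1=T/3$. With high probability:

- every edge of $G_1$ has Euclidean length at most $3T$;
- $G_1$ contains every component with at least four vertices of the geometric graph with threshold $T_1$.

Only case (ii) needs an argument. Consider a four-vertex clique of $G$ on which $G_0$ induces $h\ge2$ components. It needs at least 3, 5 or 6 shortcuts when $h=2,3,4$ respectively, and the expected number of candidate vertex sets is $O(n^h)$. So the expected number of such cliques is $O(1/n)$, which gives the first property. For the second, each edge of such a component lies in a connected set of four vertices. This set has diameter at most $T$, so it is a clique of $G_0$.

Let $A_1$ be the $l$th power of $G_1$. Given the points and the shortcuts, the labels are independent with means $h(p_v)$, where $h(x,y)=\tanh(Dx/2)$. The conditional variance of $X^\top A_1X$ is $O(n^3)$, so
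$$X^\top A_1X=\sum_{u,v}(A_1)_{uv}\,h(p_u)h(p_v)+o_P(n^2).$$

Pairs with $(A_1)_{uv}=1$ are within Euclidean distance $3t\varepsilon$. With high probability, every disc of that radius contains at most $C\varepsilon^2n$ points. A negative term in the sum comes from two points on opposite sides of the vertical axis, so it is $O(\varepsilon^2)$ in absolute value. The negative terms therefore total at most $C\varepsilon^4n^2$ in absolute value.

Choose $z>z_c$ and a closed disc $S$, disjoint from the vertical axis, on which $nT_1^2f>z$. After rescaling by $1/T_1$, the sample in $S$ can be coupled with high probability to contain a Poisson process of intensity $z$. Take $\varepsilon$ small compared with the radius of $S$. By Theorem 8, with high probability at least $cn$ vertices in the concentric disc of half the radius have at least $\kappa(z)l^2/2$ neighbors in $A_1$ that lie in $S$. So the positive terms total at least $c\varepsilon^2n^2$, with $c$ independent of $\varepsilon$.

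Now add any $k$ edges, and let $A$ be the $l$th power of the resulting graph; in (ii), take $A=A_1$. An entry of $A$ differs from that of $A_1$ only if both of its vertices are within $G_1$-distance $l$ of endpoints of new edges. So at most $(2kC\varepsilon^2n)^2$ entries change. For small enough $\varepsilon$, there is therefore $\delta>0$ such that, with high probability and for all choices of the new edges,
$$X^\top AX\ge\big(c\varepsilon^2-C(1+k^2)\varepsilon^4-o(1)\big)n^2\ge2\delta n^2.$$

The squared eigenvalues of $A$ sum to at most $n^2$. Hence $\lambda_1\le n$, and $\lambda_{j+1}\le\delta n$ for $j=\lceil\delta^{-2}\rceil$. Expanding $X$ in eigenvectors gives
$$2\delta n^2\le n^2\,\mathrm{ov}_j+\delta n^2,$$
so $\mathrm{ov}_j\ge\delta$. □

This proof also shows that a constant fraction of all pairs are connected in $G_0$, while the powered graph in (i) has only $O(\varepsilon^2n^2)$ edges. So for small $\varepsilon$, the power used in Theorem 7(i) is unsaturated, and the two theorems concern the same range of powers.
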